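# Noisy Dual Principal Component Pursuit Beyond Its Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates a normal vector to a subspace by minimizing an $\ell_1$ objective, or a denoised version of it, on the sphere. Existing theory gives conditions under which the solution is close to a normal vector. This paper determines the solution's angle when the outliers are so numerous that it no longer is. In high dimension, for every noise level, relative dimension and denoising parameter, the squared sine of the angle converges to an explicit average of PCA errors. For hyperplanes, the formula shows that the global $\ell_1$ solution can be worse than the spectral initialization used to compute it. It also shows that suitable denoising strictly improves on both whenever recovery is partial.

## 1. Introduction

Given a dataset $\widetilde{\mathcal X}$ with $N$ inliers near a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$ and $M$ outliers, DPCP (Tsakiris & Vidal, 2018) seeks a normal vector to $\mathcal S$ by solving

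$$\min_{b\in\mathbb S^{D-1}}\|\widetilde{\mathcal X}^\top b\|_1.\tag{1}$$

For noisy data, the same authors proposed a *denoised* formulation, whose parameter we write as $\tau/\sqrt D$:

$$\min_{b\in\mathbb S^{D-1},\,y}\ \tfrac{\tau}{\sqrt D}\|y\|_1+\tfrac12\|y-\widetilde{\mathcal X}^\top b\|_2^2.\tag{2}$$

Solvers usually start from the PCA estimate, the minimizer of $\|\widetilde{\mathcal X}^\top b\|_2$ on the sphere.

Ding et al. (2019) proved that (1) is stable under noise when $M\lesssim N^2/(dD\log^2D)$. They chose (1) over (2) after observing that even the best $\tau$ gave similar accuracy. This raises a question that upper bounds cannot settle: *as outliers accumulate, which of the three estimates is closest to $\mathcal S^\perp$?* In particular, does solving (1) globally always improve on its initialization?

We answer this at the scale $M\asymp N^2/D$. There the random fluctuations of the outlier term are as large as the inlier term, so a local expansion around a normal vector is insufficient. Our contributions are as follows.

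- We find the limiting angle of the global solutions of (1) and (2) as the root of one scalar equation (Theorem 1).
- For hyperplanes, we solve the equation for (1) in elementary functions, and show that all three estimates become uninformative at the same point (Theorem 2).
- We determine exactly when (1) is worse than PCA for hyperplanes (Theorem 3).
- We prove that a tuned version of (2) beats both whenever (1) recovers the hyperplane only partially (Theorem 4).

All proofs are in the Appendix.

## 2. Global Solutions of Noisy and Denoised DPCP

### 2.1. Background and motivation

We use the model of Ding et al. (2019).

**Definition 1** (Random spherical model). *The columns $\tilde x_j$ of $\widetilde{\mathcal X}$ are independent. The outliers are uniform on $\mathbb S^{D-1}$. Each inlier is $g/\|g\|_2$ with $g\sim\mathcal N(0,\frac1dP_{\mathcal S}+\frac{\sigma^2}DI)$, where $P_{\mathcal S}$ projects onto $\mathcal S$ and $d\le D-1$.*

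Throughout, $\sigma\ge0$ and $\tau$ are fixed, and

$$D\to\infty,\qquad \frac dD\to\rho\in(0,1],\qquad \frac MD\to\infty,\qquad \frac N{\sqrt{MD}}\to\lambda\in(0,\infty).\tag{3}$$

Hyperplanes have $\rho=1$. Define the signal strength

$$\mu:=\frac{\lambda}{\rho(1+\sigma^2)}.$$

Let $h_0(t)=|t|$ and $h_\infty(t)=t^2/2$. For $0<\tau<\infty$, let $h_\tau$ be the Huber function, equal to $t^2/(2\tau)$ for $|t|\le\tau$ and to $|t|-\tau/2$ otherwise. After eliminating $y$ from (2), problem (1), problem (2) and PCA are the cases $\tau=0$, $0<\tau<\infty$ and $\tau=\infty$ of

$$\min_{b\in\mathbb S^{D-1}}\ \sum_jh_\tau(\sqrt D\,\tilde x_j^\top b).\tag{4}$$

We measure the error by $s(b):=\|P_{\mathcal S}b\|_2^2=\sin^2\theta$, where $\theta$ is the principal angle of $b$ from $\mathcal S^\perp$.

### 2.2. The inlier and outlier terms and their limits

Let $Z,Z_q$ be standard Gaussians with correlation $q$. Define $p(v)$ and $f(q)$ by the following table.

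| | $p(v)$ | $f(q)$ |
|---|---|---|
| $\tau=0$ | $\sqrt{2/(\pi v)}$ | $2/(\pi\sqrt{1-q^2})$ |
| $0<\tau<\infty$ | $\tau^{-1}\mathbb P[vZ^2\le\tau^2]$ | $\tau^{-2}\mathbb P[Z^2\le\tau^2,\ Z_q^2\le\tau^2]$ |
| $\tau=\infty$ | $1$ | $1$ |

The inliers enter through

$$v(s):=\frac{s/\rho+\sigma^2}{1+\sigma^2},\qquad \ell(s):=\lambda\,\mathbb Eh_\tau(\sqrt{v(s)}Z),\qquad K(s):=\mu\,p(v(s)).$$

Gaussian integration by parts gives $\ell'=K/2$. Since $K$ is nonincreasing, $\ell$ is concave.

The outliers $o_i$ enter through

$$H(b):=\frac1{\sqrt{MD}}\sum_{i=1}^M\Big(h_\tau(\sqrt D\,o_i^\top b)-\mathbb Eh_\tau(\sqrt D\,o_i^\top b)\Big),$$

where the expectation does not depend on $b$. Set $\xi(q):=\operatorname{Cov}(h_\tau(Z),h_\tau(Z_q))$. The Hermite expansion and integration by parts give

$$\xi(q)=\sum_{k\ge1}a_kq^{2k},\quad a_k\ge0,\quad \xi''=f,\quad f(0)=p(1)^2>0,\quad \xi'(1)=\int_0^1f=\mathbb Eh_\tau'(Z)^2\le1.$$

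Let $G$ be the centered Gaussian field on $\mathbb S^{D-1}$ with covariance $\xi(b^\top b')/D$. Such a field is called a *spherical spin glass*.

**Lemma 1.** *Assume (3).*

*(i) After subtracting a constant and dividing by $\sqrt{MD}$, the objective in (4) is $H(b)+\ell(s(b))+o_{\mathbb P}(1)$, uniformly in $b$.*

*(ii) Fix $\kappa\ge0$. If $\min_b[G(b)+\frac\kappa2s(b)]$ converges in probability to a constant, then $\min_b[H(b)+\frac\kappa2s(b)]$ converges in probability to the same constant.*

### 2.3. Geometry of the outlier field

The minimum of a spin glass is generally described by an infinite-dimensional variational problem. The following property of the DPCP losses makes it explicit.

**Lemma 2.** *For every $\tau\in[0,\infty]$, the function $f^{-1/2}$ is concave on $[0,1)$.*

This is the condition known as *full replica symmetry breaking*. Our key observation is that it continues to give an explicit minimum after a quadratic potential is added. For $t>0$ and $\kappa\ge0$, define

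$$m_j(z):=\frac{1-\rho}{z^j}+\frac{\rho}{(z+\kappa)^j},\qquad \Lambda_\rho(t,\kappa):=\inf_{z>0}\{z+t\,m_1(z)\}.$$

**Lemma 3.** *For every $\kappa\ge0$, in probability,*

$$\min_{b}\Big[G(b)+\frac\kappa2s(b)\Big]\to-\mathcal E_\rho(\kappa),\qquad \mathcal E_\rho(\kappa):=\frac12\int_0^1\Lambda_\rho(f(q),\kappa)\,dq.$$

The quantity $\Lambda_\rho(t,\kappa)$ is the limiting top eigenvalue of $\sqrt t\,W-\kappa P_{\mathcal S}$, where $W$ is a GOE matrix with off-diagonal variance $1/D$. Thus the nonconvex minimum is an average of eigenvalue problems.

### 2.4. The limiting angle

For $k\ge0$ and $\rho<1$, let $S_\rho(k)$ be the unique $s\in(0,1)$ satisfying

$$\sqrt{\rho/s}-\sqrt{(1-\rho)/(1-s)}=k,\tag{5}$$

and let $S_1(k):=\min\{1,k^{-2}\}$.

**Theorem 1.** *Assume (3) and let $\tau\in[0,\infty]$. The equation*

$$s=\int_0^1S_\rho\left(\frac{\mu\,p(v(s))}{\sqrt{f(q)}}\right)dq\tag{6}$$

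*has exactly one solution $s_\tau\in(0,1]$, unless $\tau=\sigma=0$ and $\mu^2\ge\pi/2$. In that case it has none, and we set $s_0:=0$. Any global solution of (4) satisfies*

$$\sin^2\theta\to s_\tau\quad\text{in probability}.$$

*The same holds for any unit vector whose objective value is within $o_{\mathbb P}(\sqrt{MD})$ of the minimum.*

Taking $\tau=\infty$ shows that the error of PCA is $S_\rho(\mu)$. So (6) expresses the error of DPCP as an average of PCA errors at modified signal strengths. For problem (1), it reads

$$s=\int_0^1S_\rho\left(\mu\,\frac{(1-q^2)^{1/4}}{\sqrt{v(s)}}\right)dq.$$

Two effects compete. The factor $v(s)^{-1/2}$ amplifies the signal when the inlier residuals are small. The factor $(1-q^2)^{1/4}$ weakens it, because the kink of $|t|$ lets the solution fit chance alignments among the outliers.

## 3. The High Relative Dimension Case

In this section $\rho=1$, so $\mu=\lambda/(1+\sigma^2)$ and $s_\infty=\min\{1,\mu^{-2}\}$. We say that recovery is *partial* if $0<s_0<1$.

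**Theorem 2.** *For every $\tau$, we have $s_\tau=1$ if and only if $\mu\le1$. Recovery is partial exactly when $\mu>1$ and either $\sigma>0$ or $\mu^2<\pi/2$. In that case, global solutions of (1) satisfy*

$$\cos^2\theta\to\sin\phi-\phi\cos\phi,\tag{7}$$

*where $\phi\in(0,\pi/2)$ is the unique root of*

$$(1+\sigma^2)\mu^2=\phi+\frac{1+\sigma^2-\sin\phi}{\cos\phi}.\tag{8}$$

Hence no choice of $\tau$ postpones total failure, which occurs at $M\sim N^2/((1+\sigma^2)^2D)$. Before that point, the estimates differ.

**Theorem 3.** *If $\sigma^2<2/(\pi-2)$, there is $\mu_c(\sigma)>1$ such that $s_0>s_\infty$ for $1<\mu<\mu_c$, and $s_0<s_\infty$ for $\mu>\mu_c$. If $\sigma^2\ge2/(\pi-2)$, then $s_0>s_\infty$ for every $\mu>1$. For each $\sigma$, as $\mu\downarrow1$,*

$$1-s_0\sim\tfrac{2\sqrt2}3(\mu^2-1)^{3/2},\qquad 1-s_\infty\sim\mu^2-1.$$

Thus global optimization can reduce the correlation with the true normal by an arbitrarily large factor, even without noise. For $\sigma=0$, the crossing is at $MD/N^2\approx0.82$; see Table 1.

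| $MD/N^2$ | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 | 1 |
|---|---|---|---|---|---|---|
| Problem (1) | 1 | 0.596 | 0.226 | 0.055 | 0.016 | 0 |
| PCA | 0.4 | 0.3 | 0.2 | 0.1 | 0.05 | 0 |

*Table 1. Limiting $\cos^2\theta$ for $\sigma=0$, evaluated from the formulas above.*

**Theorem 4.** *Suppose that recovery is partial. As $\tau\downarrow0$,*

$$1-s_\tau=(1+\tau^2/3)(1-s_0)+O(\tau^4).$$

*Moreover, $s_\tau<s_\infty$ for all sufficiently large finite $\tau$. Consequently, some $\tau\in(0,\infty)$ satisfies $s_\tau<\min\{s_0,s_\infty\}$.*

With noise, tuned denoising therefore wins whenever any of the three estimates is informative. The leading relative gain $\tau^2/3$ depends on neither the noise level nor the number of outliers.

## 4. Comparison with state-of-the-art

### 4.1. Robust subspace recovery

The probabilistic guarantees of Zhu et al. (2018) and Ding et al. (2019) require $M\lesssim N^2/(dD\log^2D)$. Regime (3) has more outliers by a factor of order $D\log^2D$. Related analyses give sufficient conditions for recovery, stability or convergence (Maunu et al., 2019; Ding et al., 2021; Lerman et al., 2025), and Lerman & Zhang (2026) establish a sharp exact-recovery transition for Tyler's estimator. To our knowledge, the angle of (1) or (2) in the partial recovery phase has not been determined before. The formula for $S_1$ is the familiar spiked-matrix transition (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2011).

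Unlike the DPCP guarantees above, our results are asymptotic. They concern global and near-global solutions. We do not prove that the subgradient method or alternating minimization finds these solutions.

### 4.2. Projection pursuit and spin glasses

For objectives like our outlier term with $M\asymp D$, Montanari & Zhou (2024) conjecture a variational formula for the optimum and characterize what a class of message passing algorithms achieves. Algorithmic thresholds are studied further by Montanari & Zhou (2026) and Huang et al. (2026). We do not treat $M\asymp D$. Letting $M/D\to\infty$ permits a Gaussian replacement, in the spirit of Dembo et al. (2017), which we carry out by Lindeberg's method as in Chatterjee (2005).

For $\kappa=0$, Lemma 3 is the formula $\int_0^1\sqrt{\xi''}$ of Chen & Sen (2017). On a level set of $s(b)$, the field is a two-species spin glass. Such models have variational formulas (Bates & Sohn, 2022) and known algorithmic thresholds (Huang & Sellke, 2023). Our proof combines the bound of Guerra (2003), in the cascade form of Aizenman et al. (2003), with the Hessian ascent of Subag (2021). The additional step is to show that these two bounds coincide for every $\kappa$ and $\rho$.

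## Appendix

Constants $c,C>0$ do not depend on $D$ and may change between occurrences.

### A. Proof of Lemma 1

**Uniform estimates.** The vectors $y=\sqrt D\,\tilde x_j$ are uniformly sub-Gaussian. This is standard for outliers. For inliers and unit $b$,

$$\mathbb P[|y^\top b|>t]\le\mathbb P[\sqrt D|g^\top b|>t/2]+\mathbb P[\|g\|<1/2].$$

The last term is at most $e^{-cD}$, and the left side vanishes for $t>\sqrt D$.

Since $|h_\tau(a)-h_\tau(a')|\le(1+|a|+|a'|)|a-a'|$, the increment $h_\tau(y^\top b)-h_\tau(y^\top b')$ has sub-exponential norm at most $C\|b-b'\|$ on the unit ball. For $n\ge D$ independent copies of $y$, let

$$X(b)=(nD)^{-1/2}\sum_{i\le n}\big(h_\tau(y_i^\top b)-\mathbb Eh_\tau(y_i^\top b)\big).$$

Multiplying moment generating functions gives

$$\mathbb E\exp\big(\pm cD\,(X(b)-X(b'))/\|b-b'\|\big)\le e^D.$$

The same bound holds for $G$, whose increments have variance at most $\xi'(1)\|b-b'\|^2/D$.

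Take $2^{-j}$-nets $T_j$ of the sphere with $|T_j|\le e^{CjD}$, and nearest-point maps $\pi_j$. The largest increment between $\pi_jb$ and $\pi_{j+1}b$ has expectation at most $Cj2^{-j}$. Summing, we obtain for both $X$ and $G$

$$\mathbb E\sup_b|X(b)-X(\pi_jb)|\le Cj2^{-j},\qquad \mathbb E\sup_b|X(b)|\le C.\tag{9}$$

**Part (i).** Under (3), $N/D\to\infty$ and $N/M\to0$. By (9), the normalized inlier sum is uniformly within $O_{\mathbb P}(\sqrt{N/M})$ of its mean. Now $\sqrt D\,g^\top b$ is Gaussian with variance $s(b)D/d+\sigma^2$, and $\|g\|^2\to1+\sigma^2$ in probability. The sub-Gaussian bound supplies uniform integrability, so the mean is $\ell(s(b))+o(1)$ uniformly in $b$.

**Part (ii).** Fix $j$ and $\beta\ge1$, and define

$$\Phi(X)=-\frac1{\beta D}\log\sum_{b\in T_j}e^{-\beta D(X(b)+\kappa s(b)/2)}.$$

This is within $Cj/\beta$ of the minimum over $T_j$. Let $\chi$ be bounded with three bounded derivatives.

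Write $H=\sum_{i\le M}\zeta_i/\sqrt{MD}$ and $G=\sum_{i\le M}\zeta_i'/\sqrt{MD}$, where the $\zeta_i'$ are independent Gaussian fields with covariance $\xi(b^\top b')$. Two-dimensional marginals of $\sqrt D\,o_i$ converge to a standard Gaussian. By rotation invariance and uniform integrability, the covariances of $\zeta_i$ and $\zeta_i'$ therefore differ uniformly by some $\eta_D\to0$.

Replace the summands one at a time, and Taylor expand $\chi\circ\Phi$ in the summand $\zeta$ being replaced. The first-order terms have mean zero. The Hessian entries have absolute sum at most $C\beta D$, so the second-order terms differ in mean by at most $C\beta\eta_D/M$. The remainder is at most

$$C(\beta D)^2(MD)^{-3/2}\sup_{0\le t\le1}\langle|\zeta|^3\rangle_t.$$

Here $\langle\cdot\rangle_t$ averages over $T_j$ with the normalized weights in $\Phi$, with $t\zeta$ in place of $\zeta$. Setting $\epsilon=\beta\sqrt{D/M}\to0$, we have

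$$\langle|\zeta|^3\rangle_t\le\langle|\zeta|^3e^{\epsilon|\zeta|}\rangle_0\,\langle e^{\epsilon|\zeta|}\rangle_0.$$

The weights at $t=0$ are independent of $\zeta$, whose entries are uniformly sub-exponential. By Cauchy–Schwarz and Jensen, the right side has bounded expectation. Hence

$$|\mathbb E\chi(\Phi(H))-\mathbb E\chi(\Phi(G))|\le C\big(\beta\eta_D+\beta^2\sqrt{D/M}\big)\to0.$$

Now let $\beta\to\infty$, and then $j\to\infty$ using (9). ∎

### B. Proof of Lemma 2

For $\tau=\infty$ the function is constant. For $\tau=0$ it is a multiple of $(1-q^2)^{1/4}$, which is concave. Otherwise we must show $f''/f'\ge\frac32f'/f$ on $(0,1)$. Set

$$r=\frac q{1-q^2},\qquad w=2\tau^2r,\qquad B=\frac{e^{-\tau^2/(1+q)}}{\pi\sqrt{1-q^2}}.$$

The density $\varphi_q$ of $(Z,Z_q)$ satisfies $\partial_q\varphi_q=\partial_x\partial_y\varphi_q$. Integrating over $[-\tau,\tau]^2$ gives $\tau^2f'=B(1-e^{-w})$. Since $B'/B\ge r$ and $w'/w\ge2r$,

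$$\frac{f''}{f'}\ge r\Big(1+\frac{2w}{e^w-1}\Big).\tag{10}$$

In the variables $U=(Z+Z_q)/2$ and $V=(Z-Z_q)/2$, the square becomes $|U|+|V|\le\tau$. On this set their density satisfies

$$\frac{e^{-U^2/(1+q)-V^2/(1-q)}}{\pi\sqrt{1-q^2}}\ge Be^{-wV^2/\tau^2}.$$

Thus $f\ge2BJ(w)$, where $J(w)=\int_0^12(1-t)e^{-wt^2}dt$, and

$$\frac{f'}f\le r\,\frac{1-e^{-w}}{wJ(w)}.\tag{11}$$

Suppose $w\le9/4$. Chebyshev's integral inequality gives $J(w)\ge\int_0^1e^{-wt^2}dt\ge(1-e^{-w})/w$, so $f'/f\le r$. Since $e^{9/4}<10$, (10) gives $f''/f'\ge3r/2$.

Suppose $w\ge9/4$. The function $wJ(w)=2\int_0^{\sqrt w}(\sqrt w-t)e^{-t^2}dt$ is increasing, and Jensen's inequality gives $J(w)\ge e^{-w/6}$. Hence $wJ(w)\ge\frac94e^{-3/8}>\frac32$. So $f'/f\le2r/3$ by (11), while $f''/f'\ge r$. ∎

### C. Proof of Lemma 3

Let $A=\kappa P_{\mathcal S}$ and $\Gamma=\max_b[G(b)-\frac12b^\top Ab]$. By the Borell–TIS inequality, $\Gamma-\mathbb E\Gamma$ is sub-Gaussian with variance proxy $\xi(1)/D$. Since $G$ and $-G$ have the same law, it suffices to prove $\mathbb E\Gamma\to\mathcal E_\rho(\kappa)$.

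**Step 1: a family of upper bounds.** In Steps 1 and 2, replace $\rho$ by $d/D<1$ in $m_j$, so that $m_j(z)=D^{-1}\operatorname{tr}(z+A)^{-j}$. Let $z_0>0$, let $\gamma\ge0$ be nondecreasing on $[0,1)$, and put $z(q)=z_0+\int_0^q\gamma f$. We claim that

$$\mathbb E\Gamma\le\frac12\int_0^1\big[z(q)+f(q)m_1(z(q))\big]dq.\tag{12}$$

First suppose $\gamma=\gamma_l$ on $[q_{l-1},q_l)$, where $0=q_0<\dots<q_k=1$ and $0<\gamma_1<\dots<\gamma_k$. Consider the tree with leaves $\alpha\in\mathbb N^k$. Label the children of each vertex of depth $l-1$ by the points of a Poisson process of intensity $D\gamma_le^{-D\gamma_lu}du$. Give each vertex of depth $l$ a centered Gaussian vector and a centered Gaussian scalar, with respective covariances

$$\frac ID\int_{q_{l-1}}^{q_l}f(q)\,dq\qquad\text{and}\qquad\frac1D\int_{q_{l-1}}^{q_l}qf(q)\,dq.$$

All these objects are independent. Let $L_\alpha$, $V_\alpha$ and $Y_\alpha$ be the sums of the labels, vectors and scalars along the path to $\alpha$.

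Let $X_k$ be a function of the Gaussians along a path, and define $X_{l-1}=(D\gamma_l)^{-1}\log\mathbb E_le^{D\gamma_lX_l}$, where $\mathbb E_l$ integrates level $l$. When these quantities are finite,

$$\mathbb E\sup_\alpha(L_\alpha+X_k(\alpha))=\mathbb E\sup_\alpha L_\alpha+X_0.\tag{13}$$

Indeed, for Poisson points $u_i$ of intensity $ae^{-au}du$ and i.i.d. marks $R_i$, the variable $\sup_i(u_i+R_i)$ has the law of $\sup_iu_i+a^{-1}\log\mathbb Ee^{aR_1}$. Apply this from the leaves upward. The constants that arise do not depend on $X_k$. They are finite because $\gamma_l<\gamma_{l+1}$ and $\sup_iu_i$ has exponential moments of every order below $a$.

Now compare the processes $G(b)+Y_\alpha$ and $V_\alpha^\top b$. If $b^\top b'=R$ and $\alpha,\alpha'$ agree exactly to depth $l$, their covariances multiplied by $D$ are

$$\xi(R)+q_l\xi'(q_l)-\xi(q_l)\qquad\text{and}\qquad R\,\xi'(q_l).$$

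The first dominates by convexity of $\xi$ on $[-1,1]$, and the variances agree. Slepian's inequality, applied conditionally on the labels, gives

$$\mathbb E\Gamma+\mathbb E\sup_\alpha(L_\alpha+Y_\alpha)\le\mathbb E\sup_\alpha\Big(L_\alpha+\max_b\big[V_\alpha^\top b-\tfrac12b^\top Ab\big]\Big).$$

The inner maximum is at most $\frac12z(1)+\frac12V_\alpha^\top(z(1)+A)^{-1}V_\alpha$.

Apply (13) to both sides. On the left, $X_0=\frac12\int_0^1qz'(q)\,dq$. On the right, integrating level $l$ replaces $z(q_l)$ by $z(q_{l-1})$ in the quadratic form and adds

$$\frac1{2D\gamma_l}\log\frac{\det(z(q_l)+A)}{\det(z(q_{l-1})+A)}=\frac12\int_{q_{l-1}}^{q_l}f(q)\,m_1(z(q))\,dq.$$

Since $z(1)-\int_0^1qz'=\int_0^1z$, this proves (12) for such step functions. It extends to bounded $\gamma$ by approximation, and to general $\gamma$ by truncation, using $m_1(z(q))\le1/z_0$.

**Step 2: the pointwise optimum is admissible.** The integrand in (12) is minimized by the unique $z(q)>0$ with $f(q)m_2(z(q))=1$. This function is smooth and nondecreasing on $[0,1)$. Differentiating $m_2(z)^{1/2}=f^{-1/2}$ gives

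$$\gamma:=\frac{z'}f=-(f^{-1/2})'\cdot\frac{m_2(z)^{3/2}}{m_3(z)}.$$

The first factor is nonnegative and nondecreasing by Lemma 2. So is the second, because Cauchy–Schwarz gives

$$\frac d{dz}\log\frac{m_2^{3/2}}{m_3}=\frac{3(m_2m_4-m_3^2)}{m_2m_3}\ge0.$$

Thus (12) applies and yields $\mathbb E\Gamma\le\mathcal E_{d/D}(\kappa)$. The function $\Lambda_\rho$ is upper semicontinuous in $\rho$, and $0\le\Lambda_\rho(t,\kappa)\le2\sqrt t$. Hence $\limsup\mathbb E\Gamma\le\mathcal E_\rho(\kappa)$.

**Step 3: the lower bound for $\rho<1$.** Realize the field as

$$G(x)=D^{-1/2}\sum_k\sqrt{a_k}\,\langle\mathcal J_k,x^{\otimes2k}\rangle,$$

where the tensors $\mathcal J_k$ have independent standard Gaussian entries. By Jensen's inequality, deleting terms cannot increase $\mathbb E\Gamma$. This step does not use Lemma 2, so by monotone convergence we may assume the sum is finite. We use three known facts.

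1. For $t>0$ and $0<\rho<1$, the mean spectral distribution of $\sqrt t\,W-A$ converges to a measure whose support has right endpoint $\Lambda_\rho(t,\kappa)$ (Pastur, 1972; Biane, 1997).
2. The normalized trace of a fixed Lipschitz function of this matrix deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2D^2}$ (Guionnet & Zeitouni, 2000).
3. With probability tending to one, $\nabla^2G$ is $C$-Lipschitz in operator norm on the unit ball (Subag, 2021, Lemma 11).

For fixed $x$, the restriction of $\nabla^2G(x)$ to $x^\perp$ is distributed as that of $\sqrt{f(\|x\|^2)}\,W$. Fix $\epsilon>0$. By facts 1 and 2 and eigenvalue interlacing, $\nabla^2G(x)-A$ has at least two eigenvalues above $\Lambda_\rho(f(\|x\|^2),\kappa)-\epsilon$, except with probability $e^{-cD^2}$.

Fix $n$, and take a union bound over $\epsilon$-nets of the spheres $\|x\|^2=j/n$, $0\le j<n$. By fact 3, the eigenvalue bound holds on all these spheres with $C\epsilon$ in place of $\epsilon$, with probability tending to one.

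Start at $x_0=0$. Given $x_j$, choose a unit vector $u\perp x_j$ in the span of the top two eigenvectors of $\nabla^2G(x_j)-A$. Choose its sign so that $u^\top(\nabla G(x_j)-Ax_j)\ge0$, and set $x_{j+1}=x_j+u/\sqrt n$. Then $\|x_n\|=1$, and Taylor's theorem gives

$$\Gamma\ge\frac1{2n}\sum_{j<n}\Lambda_\rho(f(j/n),\kappa)-C\epsilon-Cn^{-1/2}.$$

Concentration transfers this bound to $\liminf\mathbb E\Gamma$. Let $\epsilon\to0$ and $n\to\infty$.

**Step 4: the lower bound for $\rho=1$.** For a subspace $U$, put

$$\Gamma_U=\max_b\big[G(b)-\tfrac\kappa2(1-\|P_Ub\|^2)\big].$$

For every line $U$, rotation invariance gives $\mathbb E\Gamma_U\le\mathbb E\Gamma$, because $\mathcal S^\perp$ contains a line. Now take $\dim U=\lfloor\epsilon D\rfloor$ and a $\delta$-net of its unit sphere with at most $(3/\delta)^{\epsilon D}$ points $u$. Then $\Gamma_U\le\max_u\Gamma_{\operatorname{span}(u)}+\kappa\delta$. By sub-Gaussian concentration,

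$$\mathbb E\Gamma_U\le\mathbb E\Gamma+\sqrt{2\xi(1)\epsilon\log(3/\delta)}+\kappa\delta.$$

By Steps 2 and 3, the left side tends to $\mathcal E_{1-\epsilon}(\kappa)\ge\mathcal E_1(\kappa)$. Let $\epsilon\to0$ and then $\delta\to0$. ∎

### D. Proof of Theorem 1

For $\rho<1$, the minimizer defining $\Lambda_\rho$ satisfies $tm_2(z)=1$. Therefore $s:=-\partial_\kappa\Lambda_\rho$ satisfies $s=t\rho/(z+\kappa)^2$ and $1-s=t(1-\rho)/z^2$. Eliminating $z$ gives $s=S_\rho(\kappa/\sqrt t)$. The same holds for $\rho=1$, where $\Lambda_1$ equals $2\sqrt t-\kappa$ for $\kappa\le\sqrt t$ and $t/\kappa$ otherwise. Thus, for $\kappa>0$,

$$\bar s(\kappa):=-2\mathcal E_\rho'(\kappa)=\int_0^1S_\rho\big(\kappa/\sqrt{f(q)}\big)\,dq\in(0,1],$$

and (6) reads $s=\bar s(K(s))$.

**Existence and uniqueness.** The function $k^2S_\rho(k)$ is nondecreasing from $0$ to $\rho$. For $\rho<1$ it is strictly increasing, since (5) gives

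$$k\sqrt{S_\rho}=\sqrt\rho-\sqrt{(1-\rho)S_\rho/(1-S_\rho)}.$$

So $\Psi(\kappa):=\kappa^2\bar s(\kappa)$ is nondecreasing. Equation (6) is equivalent to

$$\mu^2\cdot\frac s{v(s)}\cdot v(s)p(v(s))^2=\Psi(K(s)).\tag{14}$$

The right side is nonincreasing in $s$. The factor $s/v(s)$ is nondecreasing, strictly if $\sigma>0$. The factor $vp(v)^2$ is nondecreasing, strictly if $\tau>0$. For finite positive $\tau$, this holds because $\sqrt v\,p(v)$ is twice the average of the standard Gaussian density on $[0,\tau/\sqrt v]$.

Unless $\tau=\sigma=0$, there is therefore at most one solution. One exists by continuity, since $K(0)<\infty$ and $0<\bar s\le1$.

If $\tau=\sigma=0$, then $\ell(s)=a\sqrt s$ and $K(s)=a/\sqrt s$, with $a^2=2\rho\mu^2/\pi$. Since $f$ is unbounded and $\int_0^1f=1$, the function $\Psi$ increases strictly from $0$ to $\rho$. Thus $\Psi(\kappa_0)=a^2$ has a root exactly when $\mu^2<\pi/2$. In that case $s_0=\bar s(\kappa_0)$ is the unique solution of (14).

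**Convergence.** Let $b_D$ be the given near-minimizers. By Lemmas 1 and 3, any subsequence has a further subsequence along which the following hold almost surely. First, $b_D$ minimizes $H+\ell\circ s$ up to $o(1)$. Second,

$$\min_b\big[H(b)+\tfrac\kappa2s(b)\big]\to-\mathcal E_\rho(\kappa)$$

for all rational $\kappa\ge0$, and hence for all $\kappa\ge0$ by Lipschitz continuity. Fix such an outcome and a further subsequence with $s(b_D)\to s_*$. It suffices to show $s_*=s_\tau$.

Suppose $\kappa_*:=K(s_*)<\infty$. Concavity gives $\ell(s)\le\ell(s_*)+\frac{\kappa_*}2(s-s_*)$, so

$$H(b_D)+\tfrac{\kappa_*}2s_*\le-\mathcal E_\rho(\kappa_*)+o(1).$$

For every $\kappa\ge0$, we also have $H(b_D)+\frac\kappa2s_*\ge-\mathcal E_\rho(\kappa)-o(1)$. Subtracting gives

$$\mathcal E_\rho(\kappa)-\mathcal E_\rho(\kappa_*)\ge-\tfrac12s_*(\kappa-\kappa_*).$$

Differentiability at $\kappa_*>0$ forces $s_*=\bar s(\kappa_*)>0$. Hence $s_*=s_\tau$.

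If $K(s_*)=\infty$, then $\tau=\sigma=s_*=0$. This is the claimed limit when $\mu^2\ge\pi/2$. Otherwise, put $u(\kappa)=a^2/(2\kappa)-\mathcal E_\rho(\kappa)$. Since $a\sqrt s\le\frac{\kappa_0}2s+\frac{a^2}{2\kappa_0}$, the minimum of $H+\ell\circ s$ is at most $u(\kappa_0)+o(1)$. On the other hand, $s(b_D)\to0$ implies that its lower limit is at least $\sup_\kappa(-\mathcal E_\rho(\kappa))=u(\infty)$. This is impossible, because $u'(\kappa)=(\Psi(\kappa)-a^2)/(2\kappa^2)>0$ for $\kappa>\kappa_0$. ∎

### E. Proofs of Theorems 2–4

For $\rho=1$, equation (6) is

$$s=\int_0^1\min\{1,f(q)/K(s)^2\}\,dq.\tag{15}$$

**Theorem 2.** We have $K(1)^2=\mu^2f(0)$, and $f$ is continuous and nondecreasing. So $s=1$ solves (15) exactly when $\mu\le1$. Together with Theorem 1, this characterizes partial recovery.

In that phase, take $\tau=0$ and set $\cos\phi=v(s)/\mu^2\in(0,1)$. The integrand is $\min\{1,\cos\phi/\sqrt{1-q^2}\}$, so

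$$s=1-\sin\phi+\phi\cos\phi.\tag{16}$$

Substituting into $(1+\sigma^2)\mu^2\cos\phi=s+\sigma^2$ gives (8). The right side of (8) has derivative $(1+\sigma^2-\sin\phi)\sin\phi/\cos^2\phi>0$, so the root is unique. ∎

**Theorem 3.** By (8) and (16), $s=s_0$ decreases from $1$ to $0$ as $\mu$ increases through the partial recovery phase. Write $\cos\phi=C(s)$. Since $\mu^2=v(s)/C(s)$, the inequality $s<\mu^{-2}$ is equivalent to

$$Q(s):=\frac{1-C(s)/s}{1-s}<\frac1{1+\sigma^2},$$

and likewise with both inequalities reversed.

From $ds/d\phi=-\phi\sin\phi$, we get $C'=1/\phi$ and $C''=1/(\phi^3\sin\phi)$. The latter increases with $s$. Therefore $C(s)/s=\int_0^1C'(ts)\,dt$ is strictly convex, with value $1$ at $s=1$. Its chord slope $Q$ increases strictly from $Q(0+)=1-2/\pi$ to $Q(1-)=\infty$. There is thus one crossing if $(1+\sigma^2)^{-1}>1-2/\pi$, and none otherwise. In the remaining case $s_0=0$, clearly $s_0<s_\infty$.

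Finally, as $\phi\to0$, (8) gives $\mu^2-1\sim\phi^2/2$, while (16) gives $1-s_0\sim\phi^3/3$. ∎

**Theorem 4.** Put $y=1-s$, and write (15) as $y=T_\tau(y):=\int_0^1(1-f/K^2)_+\,dq$. Let $y_0=1-s_0$.

For finite $\tau>0$, $f(q)/4$ is the average of $\varphi_q$ over $[-\tau,\tau]^2$, and $p(v)/2$ is the average of the $\mathcal N(0,v)$ density over $[-\tau,\tau]$. The uniform law on $[-\tau,\tau]$ and $\mathcal N(0,\tau^2/3)$ share their first three moments. With $\omega=1+\tau^2/3$, Taylor expansion therefore gives

$$f(q)=\frac2{\pi\sqrt{\omega^2-q^2}}+O(\tau^4),\qquad p(v)^2=\frac2{\pi(v+\omega-1)}+O(\tau^4),$$

uniformly for $q$ bounded away from $1$ and $v$ bounded away from $0$.

Fix $\bar q\in(\sin\phi,1)$. For $y$ near $y_0$ and small $\tau$, the integrand of $T_\tau$ vanishes at $\bar q$. By monotonicity of $f$, it also vanishes beyond $\bar q$. Using $v=1-y/(1+\sigma^2)$ and substituting $q=\omega q'$ yields

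$$T_\tau(y)=\omega\,T_0(y/\omega)+O(\tau^4),$$

uniformly near $y_0$. By (8), $T_0'(y_0)=\phi/((1+\sigma^2)\mu^2)<1$. The intermediate value theorem gives a fixed point of $T_\tau$ within $O(\tau^4)$ of $\omega y_0$. By uniqueness, it is $1-s_\tau$.

For large $\tau$, (15) gives

$$s_\tau\le\frac{\xi'(1)}{K(s_\tau)^2}=\frac{\mathbb E\min\{Z^2,\tau^2\}}{\mu^2\,\mathbb P[v(s_\tau)Z^2\le\tau^2]^2}.$$

Since $v\le1$, this implies $\limsup_{\tau\to\infty}s_\tau\le\mu^{-2}<1$. Hence $v(s_\tau)\le v_0$ for some $v_0<1$ and all large $\tau$. For all sufficiently large $\tau$, Gaussian tail asymptotics then give

$$\mathbb E\min\{Z^2,\tau^2\}\le1-\mathbb P[Z^2>\tau^2+1]<1-2\,\mathbb P[Z^2>\tau^2/v_0]\le\mathbb P[v(s_\tau)Z^2\le\tau^2]^2.$$

So $s_\tau<\mu^{-2}=s_\infty$. To beat both estimates, take $\tau$ small if $s_0\le s_\infty$, and large otherwise. ∎
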